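# Tight Bounds on Action Switching in the Coevolutionary Dynamics of Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coevolutionary model of actions and opinions, a homogeneous population on an undirected two-layer network stops changing actions in finite time if every individual has a self-loop on the influence layer. For $n$ individuals with self-loops of weight at least $a$, the known potential argument allows $O(n/a)$ action switches. We determine how far this result can be improved. Under cyclic activation it cannot: without self-loops, three individuals can switch forever, and for every $a$ between $3^{-n/84}$ and a small constant we construct a bounded-degree network with $\Omega(n/a)$ switches. Next, we allow each individual at most $d\le n$ discussion partners. For $d$ above a constant and $a$ below a constant, every state-independent mechanism that activates everyone infinitely often incurs $\Omega(n\min\{d,1/a\})$ expected switches on some network. Finally, we prove that independent uniform activation attains this order. Its worst case over all weights is therefore $\Theta(n^2)$, with or without self-loops. The model parameters are fixed throughout, and the constructions use neutral prejudices and give neither action an advantage.

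**Index Terms**—dynamics on networks, opinion dynamics, coordination games, potential games, lower bounds

## I. Introduction

Best-response models of social systems are often shown to converge by exhibiting a potential function. Such an argument leaves open how often people reverse their decisions before the population settles. If that number can be exponential in the size of the population, the equilibrium may say little about what is observed.

Dehghani Aghbolagh, Ye, Zino, Chen, and Cao [1], building on [2], introduced a game in which each individual jointly revises a binary action and a continuous opinion. They proved that actions converge in finite time when the parameters are homogeneous, both network layers are undirected, everyone activates within each window of a fixed length, and everyone has a self-loop on the influence layer. The self-loops drive the proof. If they have weight at least $a$, each switch raises the potential by $\Omega(a)$, so there are $O(n/a)$ switches. The model has since been extended to anti-coordination [3], committed minorities [4], and social dilemmas [5]. To our knowledge, this literature does not establish whether the self-loops are needed or whether the bound is attained.

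More is known about purely binary dynamics. Potential bounds for symmetric threshold networks are classical [6], and such networks can have exponentially long transients [7], [8]. Majority processes admit quadratically many switches on unweighted graphs under adversarial orders [9], and exponentially many on weighted graphs [10]. Papp and Wattenhofer [11] found the worst-case exponent on unweighted graphs when a switch requires a fixed relative margin, which plays the role of a self-loop. These results do not settle the coevolutionary case. There, a switch also moves the individual's opinion, which spreads to the neighbors and returns to reinforce the new action.

In this paper, we determine how much this reinforcement helps in the worst case. Under cyclic activation, it does not help at all. Three individuals without self-loops can oscillate forever, and the bound $O(n/a)$ is attained up to a constant factor for all sufficiently small $a\ge 3^{-n/84}$, even with four discussion partners per individual. Attaining this bound takes more than an exponentially long transient: a potential increase of order $n$ must be spent entirely in steps of order $a$.

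We then ask whether a better activation mechanism exists. With at most $d$ discussion partners, where $d$ exceeds a constant and $a$ is small, no state-independent mechanism that keeps activating everyone can guarantee fewer than order $n\min\{d,1/a\}$ expected switches. Independent uniform activation achieves this order. Under that mechanism, discussion with $d$ partners is thus worth a self-loop of order $1/d$.

We finish this section with notation. Section II recalls the model and the known bound. Section III presents the lower bounds, and Section IV the matching upper bound for random activation. Section V concludes. Proofs are collected in the Appendix.

### A. Notation

Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $1/0=\infty$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on the scalar parameters $\lambda,\beta,\gamma,\alpha$ of the model, and on nothing else.

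### B. Graph Theory

A two-layer network on $\mathcal V=\{1,\dots,n\}$ is a pair $(A,W)$ of nonnegative row-stochastic matrices. They describe the *influence layer* and the *communication layer*, respectively.

**Definition 1.** The class $\mathcal N(n,d,a)$ consists of the two-layer networks on $n$ nodes such that $A$ and $W$ are symmetric and irreducible, each row of $W$ has at most $d$ nonzero entries, and $a_{ii}\ge a$ for all $i$.

In particular, $\mathcal N(n,n,0)$ contains all connected undirected two-layer networks.

## II. Coevolutionary Model

### A. Setting

Individual $i$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and a fixed prejudice $u_i\in[-1,1]$. The state is $z=(x,y)$. The following assumption holds throughout.

**Assumption 1.** The matrices $A$ and $W$ are symmetric. All individuals share the weight of actions $\lambda\in(0,1)$, the weight of opinions $\beta\in(0,1)$, and the attachment to prejudice $\gamma\in[0,1)$. Action $+1$ has advantage $\alpha\ge0$.

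We abbreviate
$$\mu=(1-\lambda)(1-\gamma),\quad b_i=(1-\lambda)\gamma u_i,\quad \kappa=\frac{(1-\beta)(2+\alpha)}{4\beta},\quad \nu=\frac{(1-\beta)\alpha}{4\beta},$$
so that $0<\mu<1$ and $0\le\nu<\kappa$. We also define
$$h_i(z)=\mu(Wy)_i+b_i,\qquad g_i(z)=h_i(z)+\kappa(Ax)_i+\nu .$$
The quantity $g_i$ is the discriminant $\delta_i$ of [1], divided by $2\lambda\beta$.

### B. Dynamics

At each step $t=0,1,\dots$, one individual $i=I_t$ is active and applies the best-response rule of [1]:
$$x_i(t+1)=\begin{cases}\operatorname{sgn}g_i(z(t))&\text{if }g_i(z(t))\ne0,\\ x_i(t)&\text{otherwise,}\end{cases}\qquad y_i(t+1)=h_i(z(t))+\lambda x_i(t+1).\tag{1}$$
All other individuals keep their states. We write $z(t+1)=U_iz(t)$.

Individual $i$ *switches* at step $t$ if $x_i(t+1)\ne x_i(t)$. Let $S_i$ be the total number of switches of $i$, and let $S=\sum_iS_i$. A *round* is an interval of steps in which everyone is active at least once.

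**Definition 2.** An *activation mechanism* is a deterministic or random sequence $(I_t)$, generated independently of the network and the state, in which every individual almost surely appears infinitely often. It is *cyclic* if it repeats $1,2,\dots,n$. It is *uniform* if the $I_t$ are independent and uniformly distributed on $\mathcal V$.

### C. Potential Function

We use the following version of the potential of [1]:
$$\Phi(z)=-\tfrac12y^\top y+\tfrac\mu2y^\top Wy+b^\top y+\lambda x^\top y+\tfrac{\lambda\kappa}2x^\top Ax+\lambda\nu\mathbf 1^\top x .$$
The *residual* $r_i(z)=h_i(z)+\lambda x_i-y_i\in[-2,2]$ is the change of opinion that $i$ would make without switching. The next lemma is an exact form of [1, Corollary 1].

**Lemma 1.** *The values of $\Phi$ lie in an interval of length $3(1+\kappa)n$. If $U_i$ changes $(x_i,y_i)$ by $(\Delta x_i,\Delta y_i)$, then $\Delta y_i=r_i+\lambda\Delta x_i$ and*
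$$\Phi(U_iz)-\Phi(z)=\tfrac12r_i^2+\lambda g_i\Delta x_i+\tfrac\mu2w_{ii}(\Delta y_i)^2+\tfrac{\lambda\kappa}2a_{ii}(\Delta x_i)^2,\tag{2}$$
*where all four terms are nonnegative. Consequently, on $\mathcal N(n,d,a)$ with $a>0$, every activation sequence satisfies*
$$S\le\frac{3(1+\kappa)}{2\lambda\kappa}\cdot\frac na.\tag{3}$$

## III. Lower Bounds

Our constructions work for all $\lambda,\beta,\gamma$ in Assumption 1, in the following neutral setting.

**Assumption 2.** We have $\alpha=0$ and $u_i=0$ for all $i$. Hence $\nu=0$ and $b=0$.

### A. Cyclic Activation

We first show that the self-loop condition cannot be removed from [1, Theorem 1].

**Example 1.** Under Assumption 2, let $n=3$, and let $A=W$ have zero diagonal and off-diagonal entries $1/2$. Let $\xi\in(0,1)$ solve $\xi^2=\frac\mu2(1-\xi)$. For $t\ge-3$, put
$$v_t=(-1)^t\big(1,\ \lambda+(1-\lambda)\xi^{t+3}\big).$$
Start individuals $1,2,3$ at the action–opinion pairs $v_{-3},v_{-2},v_{-1}$, and activate them cyclically. Suppose that the two inactive individuals hold $v_{t-1}$ and $v_{t-2}$ at step $t$. Their actions cancel, so the active individual has
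$$g_i=h_i=(-1)^t(1-\lambda)\tfrac\mu2(\xi^{t+1}-\xi^{t+2})=(-1)^t(1-\lambda)\xi^{t+3}.$$
That individual therefore moves from $v_{t-3}$ to $v_t$. By induction, a switch occurs at every step, and neither actions nor opinions converge.

The actions visit six vertices of a cube, as in Powell's example for coordinate descent [12]. The convergence theorem is sometimes recalled without the self-loop condition (see [3, Section 4]), and the example shows that the condition must be kept.

Example 1 uses special initial opinions. The next result concerns networks with self-loops, and its trajectories persist under small perturbations.

**Theorem 1.** *There are absolute constants $a_0,c_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that $3^{-n/84}\le a\le a_0$. Then there exist a network in $\mathcal N(n,4,a)$, whose influence layer also has bounded degree, and an initial state such that cyclic activation gives*
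$$S\ge c_0\,\frac na .$$

Thus (3) has the correct order, even for exponentially small $a$. The construction resembles a train of gears, in which slow gears pass potential to fast ones and each switch consumes only $O(a)$ of it. Individuals come in pairs that switch in opposite directions at consecutive steps. Their discussion partners therefore never observe a net change of opinion.

### B. Arbitrary Activation

This cancellation depends on the order of activation, so another mechanism might avoid it. The next theorem limits what any mechanism can achieve.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $d_1,a_1,c_1>0$, depending only on $\lambda,\beta,\gamma$, with the following property. Let $d_1\le d\le n$ and $0\le a\le a_1$, and fix any activation mechanism on $n$ individuals. Then there exist a network in $\mathcal N(n,d,a)$, with all $a_{ii}>0$, and an initial state such that*
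$$\mathbb P\big[S\ge c_1\,n\min\{d,1/a\}\big]\ge\tfrac12 .$$

Here opinions cause the switches. The members of a discussion group have evenly spaced thresholds, as in Granovetter's example [13], so three individuals can tip all of them in either direction. Decaying opinions elsewhere act as timers that release such triples one after another, with alternating signs. The timers require finely tuned weights, which depend on the law of the mechanism but not on its realization.

## IV. Convergence Analysis Under Random Activation

We now show that Theorem 2 is tight. The result covers independent activation with arbitrary positive probabilities, a case suggested for further study in [1]. It does not require Assumption 2.

**Theorem 3.** *Suppose that Assumption 1 holds and that the $I_t$ are independent, with $\mathbb P[I_t=i]=p_i>0$. Define*
$$\omega_k=\sum_{j\in\mathcal V}\Big(\frac{w_{kj}\,p_j}{p_j+p_k}\Big)^2 .$$
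*Then, for every initial state,*
$$\sum_{k\in\mathcal V}\Big(2\lambda\kappa a_{kk}+\frac{\lambda^2\mu^2}4\,\omega_k\Big)\mathbb E[S_k]\le(4+3\kappa)n.\tag{4}$$
*In particular, under uniform activation on $\mathcal N(n,d,a)$,*
$$\mathbb E[S]\le\frac{(4+3\kappa)\,n}{2\lambda\kappa a+\lambda^2\mu^2/(16d)} .$$

A switch changes the residuals of the neighbors, and by (2) residuals are later converted into potential. The difficulty is that other switches may cancel this change first, as they do in Theorem 1. We therefore add to $\Phi$ the squares of the *expected* residuals at each individual's next activation. The monotonicity of the dynamics, noted in [4], shows that later reactions cannot cancel the effect of a switch on these expectations. This use of monotonicity is in the spirit of Harris [14].

Combining (3) with Theorems 1–3 gives the worst-case orders.

**Corollary 1.** *Under Assumptions 1 and 2, the supremum of $\mathbb E[S]$ over $\mathcal N(n,d,a)$ and over initial states is as follows.*

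| Activation | Range | Worst case |
|---|---|---|
| cyclic | $d\ge4$, $\ 3^{-n/84}\le a\le a_0$ | $\Theta(n/a)$ |
| uniform | $d_1\le d\le n$, $\ 0\le a\le a_1$ | $\Theta(n\min\{d,1/a\})$ |
| any mechanism | $d_1\le d\le n$, $\ 0\le a\le a_1$ | $\Omega(n\min\{d,1/a\})$ |

In this range, uniform activation is worst-case optimal up to a constant factor. Taking $d=n$ and $a=0$, its worst case over all connected undirected networks is $\Theta(n^2)$. The two mechanisms can also differ sharply on a single network. For large $n$ and $a=3^{-n/84}$, the instance of Theorem 1 has $2^{\Omega(n)}$ switches under cyclic activation and $O(n)$ expected switches under uniform activation.

The timers of Theorem 2 can be set arbitrarily late, so the *time* of the last switch has no general bound in terms of $n,d,a$ alone. It can be bounded given a margin from indifference. Let $y^*(x)=(I-\mu W)^{-1}(\lambda x+b)$ be the opinion equilibrium for fixed actions $x$.

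**Corollary 2.** *Suppose that Assumption 1 holds, that the network belongs to $\mathcal N(n,d,a)$, and that $\chi=\min_{x,i}|g_i(x,y^*(x))|>0$. Under uniform activation, the expected time of the last switch is*
$$O\big(n^2\min\{d,1/a\}\,\log n\,\log(2+1/\chi)\big).$$

## V. Conclusions

Under the activation assumption of [1], which includes cyclic activation, the self-loop condition cannot be dropped and the bound $O(n/a)$ is tight over an exponentially wide range of $a$. Uniform activation improves the bound to $O(n\min\{d,1/a\})$ in expectation. For large $d$ and small $a$, no state-independent mechanism improves it further.

Three questions remain. First, we have not determined the cyclic worst case for $a<3^{-n/84}$. Second, the worst case under uniform activation may be smaller when the weights have polynomially bounded denominators. Third, Theorem 3 does not cover a cyclic order drawn at random once, after the network is fixed.

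## Appendix

We repeatedly use the following observation. Suppose that each individual in a set holds a nonnegative number, and that an activation replaces this number by at most $\mu$ times the current maximum. Then the maximum never increases, and each round multiplies it by at most $\mu$.

### A. Proof of Lemma 1

The first term of $\Phi$ lies in $[-n/2,0]$. The absolute values of the next three sum to at most $(\mu/2+(1-\lambda)\gamma+\lambda)n\le n$. Those of the last two sum to at most $3\kappa n/2$. This gives the range.

Let $(x_i',y_i')$ be the updated pair. By symmetry of $A$ and $W$, the increment of $\Phi$ is
$$\Big[-\tfrac12y_i'^2+(h_i+\lambda x_i')y_i'\Big]-\Big[-\tfrac12y_i^2+(h_i+\lambda x_i)y_i\Big]+\lambda(g_i-h_i)\Delta x_i+\tfrac\mu2w_{ii}(\Delta y_i)^2+\tfrac{\lambda\kappa}2a_{ii}(\Delta x_i)^2 .$$
The first bracket equals $\frac12(h_i+\lambda x_i')^2$, and the second equals $\frac12(h_i+\lambda x_i)^2-\frac12r_i^2$. Their difference is $\lambda h_i\Delta x_i+\frac12r_i^2$, which proves (2).

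Rule (1) gives $g_i\Delta x_i\ge0$ and $\Delta y_i=r_i+\lambda\Delta x_i$. Each switch therefore raises $\Phi$ by at least $2\lambda\kappa a$, and (3) follows. ∎

### B. Connecting the Layers

Both constructions are first carried out on disconnected networks. Call a trajectory *relaxed* if it obeys (1), except that the active individual may take either action when $g_i=0$. For $n\ge3$, let $C$ be the matrix of the $n$-cycle with edge weights $1/2$, and set
$$A^\zeta=(1-\zeta)A+\zeta C,\qquad W^\zeta=(1-\zeta)W+\zeta C .$$
For $0<\zeta\le1/2$, these matrices are symmetric, stochastic, and irreducible. Each row gains at most two nonzero entries, and each self-loop keeps at least half its weight.

**Lemma 2.** *Fix an initial state and a finite horizon. For all sufficiently small $\zeta>0$ and every activation sequence, the actions on $(A^\zeta,W^\zeta)$ agree up to the horizon with those of some relaxed trajectory on $(A,W)$.*

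*Proof.* Fix an activation sequence and a candidate sequence of actions up to the horizon. Compute the opinions along this candidate by the second equation of (1). All discriminants are then continuous in $\zeta$. If the candidate is not a relaxed trajectory at $\zeta=0$, then $x_i(t+1)g_i(z(t))<0$ at some step $t$, with $i=I_t$. This inequality persists for small $\zeta$ and excludes the candidate. There are finitely many activation sequences and candidates. ∎

### C. Proof of Theorem 1

We first construct a binary system with signed interactions. For a symmetric matrix $J$ with zero diagonal and a vector $s$ of spins $s_v\in\{-1,+1\}$, let $H(s)=\frac12s^\top Js$. Flipping spin $v$ changes $H$ by the *gain* $\Delta_v=-2s_v(Js)_v$. An *ascent* is a sequence of flips with positive gain, starting from $s=\mathbf 1$.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for every $K\ge1$, there is such a matrix $J$ on $7(2K+1)$ spins with the following properties.*

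1. *Each row has at most 16 nonzero entries, whose absolute values sum to at most $C_13^K/2$.*
2. *At every configuration reached by an ascent, each spin has $\Delta_v=1$ or $\Delta_v\le-1$.*
3. *Every maximal ascent has at least $K3^K$ flips.*

*Proof. Part 1: Gears.* A gear consists of seven spins. For $0\le\theta\le6$, let $s(\theta)$ have its first $\theta$ entries equal to $-1$ and the others equal to $+1$. Extend this to all integers by $s(\theta+7)=-s(\theta)$. We call $\theta$ the *position* of the gear. Define the linear forms
$$\ell_0(s)=\frac{s_1+s_7}2,\qquad \ell_j(s)=\frac{s_{j+1}-s_j}2\quad(1\le j\le6),$$
and extend them by $\ell_{j+7}=-\ell_j$. Then
$$\ell_\theta(s(\theta))=1,\qquad \ell_j(s(\theta))=0\quad\text{if }0<|j-\theta|\le6.\tag{5}$$

Let $P=\sum_{j=0}^6\ell_j^2$, so that $P(s(\theta))=1$. Each spin occurs in two of these seven forms, and flipping it changes both between zero and $\pm1$. At $s(\theta)$, flipping one of the two spins in the nonzero form gives $s(\theta+1)$ or $s(\theta-1)$. Any other flip gives $P=3$.

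*Part 2: Coupling.* Take gears $s^1,\dots,s^{2K+1}$. Let $q_k=3$ for $k\le K$ and $q_k=1$ for $K<k\le2K$. Set $f_1=1$ and $f_{k+1}=q_kf_k+1$, and let $L=2\cdot3^K$. Since $f_{K+1}=(3^{K+1}-1)/2$ and $f_{2K}=f_{K+1}+K-1$, we have
$$q_kf_k\le L\quad(k\le2K),\qquad f_k\ge3^K\quad(k>K).\tag{6}$$
Define
$$B_k=\sum_{j=0}^6\sum_{D=0}^{q_k}(3L+f_kD)\,\ell_{q_kj+D}(s^k)\,\ell_j(s^{k+1}),$$
$$H=\sum_{k=1}^{2K}B_k-500L\sum_{k=1}^{2K}P(s^k)-500L\sum_{j=1}^6\ell_j(s^{2K+1})^2 .$$
Since $s_v^2=1$, this function has the form $\frac12s^\top Js$ with zero diagonal, up to an additive constant. A spin interacts with at most two spins of its own gear and fourteen of the adjacent gears, with coefficients $O(L)$. This proves property 1.

Suppose that the gears have positions $\theta_k$, and define the *lags* $D_k=\theta_k-q_k\theta_{k+1}$. Write $\theta_{k+1}=j+7p$ with $0\le j\le6$. Only this $j$ contributes to $B_k$, and $\ell_j(s^{k+1})=(-1)^p$. Since $q_k$ is odd, $(-1)^p\ell_{q_kj+D}=\ell_{q_k\theta_{k+1}+D}$. By (5) and $2q_k\le6$,
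$$B_k=\begin{cases}3L+f_kD_k&\text{if }0\le D_k\le q_k,\\ 0&\text{if }-q_k\le D_k<0\ \text{ or }\ q_k<D_k\le2q_k.\end{cases}\tag{7}$$

*Part 3: Ascents.* Call a configuration *regular* if the gears have positions with $\theta_{2K+1}=0$ and $0\le D_k\le q_k$ for all $k$. The initial configuration is regular, with all lags zero. At a regular configuration there are three kinds of flips.

- The flip is in gear $2K+1$, or it takes another gear to $P=3$. It then costs at least $500L$ in the last two sums of $H$. It changes at most two of the $B_k$, and always $|B_k|\le28\cdot4L$. Its gain is at most $448L-500L\le-1$.
- The flip moves a gear $k\le2K$ by one position, and $D_k$ or $D_{k-1}$ leaves its allowed interval. By (6) and (7), one term loses at least $3L$ and the other gains at most $L$. The gain is at most $-2L$.
- The flip moves a gear $k\le2K$ by one position and preserves regularity. A forward move raises $D_k$ by one and, if $k>1$, lowers $D_{k-1}$ by $q_{k-1}$. Its gain is $f_k-q_{k-1}f_{k-1}=1$, or $f_1=1$ if $k=1$. A backward move has gain $-1$.

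Hence ascents stay regular, and property 2 holds.

If some $D_k<q_k$, take the least such $k$. Then $k=1$ or $D_{k-1}=q_{k-1}$, so gear $k$ can move forward. A maximal ascent therefore ends with $D_k=q_k$ for all $k$. Each flip gains exactly one, so by (6) and (7) its length is $\sum_kq_kf_k\ge K3^K$. ∎

We now embed this system in the coevolutionary model. Negative interactions are removed by the standard doubling of a signed network (see, e.g., [15]). The same doubling makes the opinions cancel.

Let $\Lambda=C_13^K$. A *module* has individuals $(v,c,\sigma)$, where $v$ is a spin, $c\in\{1,2\}$ is a copy, and $\sigma\in\{-1,+1\}$. Its size is $28(2K+1)\le84K$. Its nonzero weights are as follows.

- On the influence layer, everyone has a self-loop of weight $1/(4\Lambda)$.
- On the influence layer, $(v,c,\sigma)$ and $(v',c,\sigma')$, for $v\neq v'$, are joined with weight $\max\{\sigma\sigma'J_{vv'},0\}/\Lambda$.
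- For all $\sigma,\sigma'$, the individuals $(v,1,\sigma)$ and $(v,2,\sigma')$ are joined on both layers. The communication weight is $1/2$. The influence weight is $\frac12\big(1-\frac1{4\Lambda}-\frac1\Lambda\sum_{v'}|J_{vv'}|\big)$, which is positive by property 1.

Both matrices are symmetric and stochastic. Number the individuals so that the two members of each *pair* $\{(v,c,+1),(v,c,-1)\}$ are consecutive. Start from $x_{(v,c,\sigma)}=\sigma$ and $y=\lambda x$.

We claim that, before each pair is activated, $y=\lambda x$ and $x_{(v,c,\sigma)}=\sigma s^{(c)}_v$, where $s^{(1)}$ and $s^{(2)}$ are reached by ascents. Suppose that this holds before the pair $(v,c)$ is activated, and write $s=s^{(c)}$. The two members are not neighbors on either layer, so the first update does not affect the second. The contributions from the other copy cancel on both layers. Hence $i=(v,c,\sigma)$ has $h_i=0$ and
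$$g_i=\kappa\sigma\Big(\frac{(Js)_v}\Lambda+\frac{s_v}{4\Lambda}\Big)=\frac{\kappa}{4\Lambda}(1-2\Delta_v)\,x_i .$$
By property 2, no tie occurs. Both members switch if $\Delta_v=1$, and neither switches otherwise. Their new opinions equal $\lambda$ times their new actions. This proves the claim.

Each cycle of activations examines every spin, so both copies complete maximal ascents in finite time. A module therefore produces at least $4K3^K$ switches.

Set $a_0=1/(24C_1)$, and let $K\ge1$ be the largest integer with $8C_13^K\le1/a$. Since $a\ge3^{-n/84}$, we have $84K\le n$. Use $\lfloor n/(84K)\rfloor\ge n/(168K)$ modules. Give each remaining individual $a_{ii}=w_{ii}=1$ and initial state $(1,\lambda)$, and number these individuals last. Since $3^K>1/(24C_1a)$,
$$S\ge\frac{n3^K}{42}\ge\frac{n}{1008\,C_1a}.$$

There are no ties, so Lemma 2 preserves these switches on a connected network. Its self-loops are at least $1/(8\Lambda)\ge a$. Its rows have at most four nonzero entries in $W$ and at most 21 in $A$. ∎

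### D. Proof of Theorem 2

Let $\rho=\lambda\mu/(1-\mu)$, and fix an even integer $q\ge\max\{60,32\rho/\kappa\}$. For an odd integer $m\ge1$, set
$$\varepsilon=\frac{\rho}{qm},\qquad \eta=\min\{\lambda,1-\lambda,\kappa/8\},\qquad \sigma_l=(-1)^l .$$
Then $4m\varepsilon\le\kappa/8$. Choose a positive integer $R$ with $6m\mu^R<1$.

Set $t_1=0$. For $l=1,\dots,m$, choose $t_{l+1}$ so large that, with probability at least $1-1/(2m)$, the interval $[t_l,t_{l+1})$ contains $t_l+3+m(R+1)$ disjoint rounds. Definition 2 makes this possible. The event $\mathcal E$ that all $m$ intervals contain these rounds has probability at least $1/2$. Put $\vartheta_l=\mu^{t_l+1}\eta$.

*Part 1: Construction.* A module contains $(q+6)m$ individuals:

- $m$ *followers*, numbered $1,\dots,m$, with initial action $-1$;
- for each $l=1,\dots,m$, three *relays* of index $l$, with initial action $\sigma_l$;
- for each relay of index $l$, a *timer* with initial action $\sigma_l$ and a *partner* with initial action $-\sigma_l$;
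- $(q-4)m$ *anchors*, half with each action.

On the communication layer, the followers, relays, and anchors form a group of size $qm$, with all weights equal to $1/(qm)$. Each timer forms a separate group with its partner, with all four weights equal to $1/2$. The weights in both kinds of group include self-loops.

On the influence layer, partners have self-loop $1$. Followers, relays, and timers have self-loop $\varepsilon/\kappa\le1/32$. Each relay is joined to its timer with weight $1/4$.

Each follower, relay, and timer has more than half of its row weight left. We distribute this weight over four positive and four negative anchors of its own, equally among anchors of the same sign. There are enough anchors, since $(q-4)m\ge8\cdot7m$. Each such link has weight at most $1/4$, and anchors put their remaining weight on self-loops.

By choosing the split between the two signs, we can make the anchors contribute any *bias* in $[-\kappa/2,\kappa/2]$ to the discriminant. We choose bias $\varepsilon(m+1-2i)$ for follower $i$, bias $0$ for a relay, and bias $-\sigma_l(\varepsilon+\kappa/4+\vartheta_l)$ for a timer of index $l$. All lie in this interval.

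Write $e_i=y_i-\lambda x_i$. By (1), an activation replaces $e_i$ by $h_i$. Initially, let $e_i=0$ in the large group, and let $e_i=\sigma_l\eta$ for timers of index $l$ and their partners. All initial opinions then lie in $[-1,1]$. The analysis below applies to every relaxed trajectory.

*Part 2: Anchors and relays.* Let $X$ be the sum of the actions in the large group, and let $\bar e$ be the mean of its $e_i$. Its members share the value
$$h=(1-\mu)\varepsilon X+\mu\bar e.\tag{8}$$
Suppose that the anchors have their initial actions and that $|e_i|\le4m\varepsilon$ in this group. Then $|X|\le4m$, so $|h|\le4m\varepsilon\le\kappa/8$. An anchor therefore has $x_ig_i\ge\kappa/2-\kappa/8>0$. By induction, both suppositions hold at all times.

A relay has discriminant $h+\varepsilon x_{\rm relay}+\frac\kappa4x_{\rm timer}$. Since $|h|+\varepsilon<\kappa/4$, an active relay always copies its timer.

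*Part 3: Timers.* Consider a timer of index $l$ and its partner. Write $\sigma=\sigma_l$, and let $h'$ be their common value of $h_i$. Suppose that the partner plays $-\sigma$ and that both have $\sigma e_i\le\eta$. Then $\sigma h'\le\mu\eta$, so the partner has $\sigma g_i=\sigma h'-\kappa<0$. By induction, these suppositions also hold at all times.

Once the timer plays $-\sigma$, we have $\sigma h'\le\mu(\eta-\lambda)\le0$. Its discriminant then satisfies $\sigma g_i\le-\vartheta_l<0$, so it never switches back.

Before the timer switches, its relay plays $\sigma$, and
$$\sigma g_{\rm timer}=\sigma h'-\vartheta_l,\qquad \sigma h'=\tfrac\mu2\big(\sigma e_{\rm timer}+\sigma e_{\rm partner}\big).$$
By induction, both values $\sigma e_i$ are at least $\mu^t\eta$ at time $t$. Thus $\sigma h'\ge\mu^{t+1}\eta>\vartheta_l$ for $t<t_l$, and the timer cannot switch before step $t_l$.

On the other hand, if it has not switched after $t_l+1$ rounds, then $\sigma h'\le\mu^{t_l+2}\eta<\vartheta_l$. It switches within one further round, and its relay follows within another.

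Consequently, on $\mathcal E$, after the first $t_l+3$ rounds of $[t_l,t_{l+1})$ and until time $t_{l+1}$, exactly the relays of index at most $l$ have switched. Since $m$ is odd, the relay actions then sum to
$$3\Big(\sum_{k>l}\sigma_k-\sum_{k\le l}\sigma_k\Big)=-3\sigma_l .$$

*Part 4: Followers.* Let $l$ be odd, so that this sum is $+3$. We show by induction on $i$ that, after $i(R+1)$ further rounds, followers $1,\dots,i$ play $+1$ until time $t_{l+1}$.

Assume this for $i-1$. Then $X\ge2(i-1)-m+3$. Put $v=\varepsilon(2i+1-m)$ and $D=\max_j\max\{v-e_j,0\}$, where $j$ ranges over the large group. Part 2 gives $D\le6m\varepsilon$, and (8) gives $h\ge v-\mu D$. Hence $D<\varepsilon$ after $R$ rounds. From then until $t_{l+1}$,
$$g_i=h+\varepsilon x_i+\varepsilon(m+1-2i)\ge\varepsilon-D>0 .$$
Within one more round, follower $i$ plays $+1$ and keeps that action. This completes the induction.

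For even $l$, reverse all signs and replace $i$ by $m+1-i$. The same argument brings all followers to $-1$. Thus, on $\mathcal E$, all followers play $\sigma_l$ at time $t_l$, for $l=1,\dots,m+1$. The module produces at least $m^2$ switches by time $t_{m+1}$.

*Part 5: Choice of size.* Set $d_1=q+6$ and $a_1=\rho/(2q\kappa)$. Let $m$ be the largest odd integer not exceeding $M=\min\{d/d_1,\,a_1/a\}$. Since $M\ge1$, we have $m\ge M/3$.

A module has $d_1m\le d\le n$ individuals. Use $\lfloor n/(d_1m)\rfloor\ge n/(2d_1m)$ modules, and give the remaining individuals $a_{ii}=w_{ii}=1$. On $\mathcal E$, which is the same event for all modules,
$$S\ge\frac{nm}{2d_1}\ge\frac{nM}{6d_1}.$$

Apply Lemma 2 with horizon $t_{m+1}$. In the resulting connected network, the self-loops on the influence layer are at least $\varepsilon/(2\kappa)=a_1/m\ge a$. Each row of the communication matrix has at most $qm+2\le d$ nonzero entries. The theorem follows with $c_1=\min\{1/d_1,a_1\}/(6d_1)$. ∎

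### E. Proof of Theorem 3

Each map $U_i$ preserves the entrywise order. Indeed, $g_i$ and $h_i$ are nondecreasing in $z$, the new action is nondecreasing in $(g_i,x_i)$, and the new opinion is nondecreasing in $h_i$ and in the new action.

Let $\tau_j=\min\{t\ge0:I_t=j\}$, and define
$$G_j(z)=\mathbb E\big[r_j(z(\tau_j))\mid z(0)=z\big]\in[-2,2].$$

*Part 1: Comparison.* Let $z\le z'$ differ only in the state of an individual $k\ne j$. Run both trajectories with the same activations, so that $z(t)\le z'(t)$ for all $t$. Up to time $\tau_j$, individual $j$ has the same state in both. Therefore
$$r_j(z'(\tau_j))-r_j(z(\tau_j))=\mu\sum_lw_{jl}\big(y_l'(\tau_j)-y_l(\tau_j)\big),$$
and every summand is nonnegative. With probability $p_j/(p_j+p_k)$, we have $\tau_j<\tau_k$, in which case $k$ still holds its initial opinion in both trajectories. Hence
$$G_j(z')-G_j(z)\ge\frac{\mu w_{jk}\,p_j}{p_j+p_k}\,(y_k'-y_k).\tag{9}$$

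*Part 2: A modified potential.* Conditioning on the first activation gives
$$G_j(z)=p_jr_j(z)+\sum_{k\ne j}p_kG_j(U_kz).$$
So $G_j(z)$ is the mean of a random variable that equals $r_j(z)$ with probability $p_j$, and $G_j(U_kz)$ with probability $p_k$ for $k\ne j$. Write its variance in two ways and discard one nonnegative term:
$$p_jr_j^2+\sum_{k\ne j}p_kG_j(U_kz)^2-G_j(z)^2\ \ge\ \sum_{k\ne j}p_k\big(G_j(U_kz)-G_j(z)\big)^2.\tag{10}$$

Let $\Psi=\Phi+\frac14\sum_jG_j^2$. Its values lie in an interval of length $(4+3\kappa)n$. By (2), (10), and $G_j(U_jz)^2\ge0$,
$$\sum_kp_k\Psi(U_kz)-\Psi(z)\ge\sum_kp_k\Gamma_k(z),\tag{11}$$
where
$$\Gamma_k=\tfrac14r_k^2+\tfrac\mu2w_{kk}(\Delta y_k)^2+\tfrac{\lambda\kappa}2a_{kk}(\Delta x_k)^2+\tfrac14\sum_{j\ne k}\big(G_j(U_kz)-G_j(z)\big)^2\ge0 .$$

*Part 3: The gain of a switch.* Suppose that $k$ would switch at $z$, so that $|\Delta x_k|=2$. We claim that
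$$\Gamma_k(z)\ge2\lambda\kappa a_{kk}+\tfrac14\lambda^2\mu^2\omega_k.\tag{12}$$
The third term of $\Gamma_k$ equals $2\lambda\kappa a_{kk}$. If $|r_k|\ge\lambda$, the first term supplies the rest, since $\omega_k\le1$.

If $|r_k|<\lambda$, then $\Delta y_k=r_k+\lambda\Delta x_k$ has the sign of $\Delta x_k$, and $|\Delta y_k|>\lambda$. The states $z$ and $U_kz$ are therefore comparable, and (9) applies. Since $w_{jk}=w_{kj}$, the last term of $\Gamma_k$ supplies the summands $j\ne k$ of $\frac14\lambda^2\mu^2\omega_k$. The second term supplies the summand $j=k$, because $\frac\mu2w_{kk}\lambda^2\ge\frac1{16}\lambda^2\mu^2w_{kk}^2$. This proves (12).

Evaluate (11) at $z(t)$, take expectations, and sum over $t<N$. The left side telescopes to at most $(4+3\kappa)n$. Applying (12) and letting $N\to\infty$ gives (4).

Under uniform activation, the Cauchy–Schwarz inequality gives $\omega_k=\frac14\sum_jw_{kj}^2\ge1/(4d)$. This yields the last statement. ∎

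### F. Proof of Corollary 2

Let $R$ be the least positive integer with $2\mu^R<\chi$. While the actions equal $x$, the distance $\|y-y^*(x)\|_\infty\le2$ does not increase, and each round multiplies it by at most $\mu$. After $R$ rounds without a switch, each $g_i$ has the sign of $g_i(x,y^*(x))$ for as long as no switch occurs. If one more round passes without a switch, these signs agree with $x$, and no switch ever occurs again.

Divide time into consecutive minimal rounds, and group them into blocks of $R+1$ rounds. The block lengths are independent and identically distributed. By the coupon collector bound, their mean is at most $(R+1)n(1+\ln n)$. The index of the first block without a switch is a stopping time and is at most $S+1$. By Wald's identity, the expected time of the last switch is at most
$$(\mathbb E[S]+1)(R+1)\,n(1+\ln n).$$
Theorem 3 completes the proof. ∎
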